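# Asymptotically Optimal Boundary Guarding Against Radially Incoming Targets at High Arrival Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A unit-speed vehicle guards a circle of radius $\rho$. Targets appear at Poisson rate $\lambda$, uniformly on a concentric circle of radius $D>\rho$, and travel radially inward at speed $v\in(0,1)$. Bajaj and Bopardikar posed this problem and gave a policy within a factor $2.25$ of their upper bound on the capture fraction as $\lambda\to\infty$ and $v\to0$. We close the gap at every speed. For fixed $v,\rho,D$ and $\lambda\to\infty$, the optimal capture fraction is
$$\frac{\kappa(v)+O(\lambda^{-1/10}\ln\lambda)}{\sqrt{2\pi v\lambda\rho}},$$
where $\kappa(v)\in[1,3.12]$ is the growth constant of a planar path problem. For fixed radii, a suitably tuned causal policy is within a factor $1+o(1)$ of the best non-causal policy, uniformly in $v$. We also find the limiting optimal capture fraction when $v\to0$ with $v\lambda\rho$ fixed, and the exact threshold up to which it equals one. The leading-order results extend to any fixed number of vehicles.

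## I. Introduction

In dynamic vehicle routing, a route must be chosen while the requests it serves are still being revealed. This paper concerns the *radially incoming targets* (RIT) problem of Bajaj and Bopardikar [1]. The requests are targets converging on a protected disk, and a target is lost once it reaches the perimeter. The model describes, for instance, the defense of a site against a stream of drones. When arrivals are frequent, the vehicle must decide which targets to abandon as well as the order in which to visit the others. We determine to leading order what the best decisions achieve.

### A. Related Work

Heavy-load analysis of Euclidean routing goes back to Bertsimas and van Ryzin [2]; see [3] for a survey. Capture fractions were studied for translating targets in [4] and for radially escaping targets in [5].

For the RIT problem, write $\Lambda=\sqrt{2\pi v\lambda\rho}$. The upper bound stated in [1] is $2(1+v)/\Lambda$. For large $\Lambda$, the Hamiltonian path policy of [1] has the guarantee
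$$\frac{\sqrt\pi}{6}\,\frac{1-v}{\sqrt{1+\sqrt v}}\,\frac1\Lambda ,$$
improved there to about $0.89/\Lambda$ as $v\to0$. The look-ahead policy of [1] has the asymptotic guarantee $\sqrt{2v/\pi}/\Lambda$ when $D-\rho\ge v\pi\rho$. Later work treats adversarial arrivals [6], periodically arriving intruders [7] and teams confined to the perimeter [8]. We know of no sharper high-rate result for the RIT problem itself.

For static random points, Beardwood, Halton and Hammersley [9] found the asymptotic length of the shortest tour. Aldous and Krikun [10] extended this to tours through a prescribed fraction of the points. Maximizing the number of points on a path of given length is the greedy path problem [11], [12], for which Verges [13] proved a law of large numbers with prescribed endpoints. The constants in our results come from these static problems.

Our proofs borrow the bridge decomposition of Hammersley and Welsh [14], the counting of coarse path skeletons as in Alexander [15], and the partitioning and patching of tours as in Karp [16].

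### B. Contributions

Fix $\rho<D$ and let $0<v<1$.

1. We prove an upper bound $(\kappa(v)+o(1))/\Lambda$ as $\lambda\to\infty$. It holds even for policies that know all future arrivals.
2. We give a causal *Window Sweep* policy that attains this bound with relative error $O(\Lambda^{-1/5}\ln\Lambda)$ as $\Lambda\to\infty$, uniformly in $v$. Since $\kappa(v)\ge\max\{1,\sqrt{2v}\}$, it exceeds each of the guarantees above.
3. We determine the limiting optimum when $v\to0$ and $\Lambda$ has a finite limit. Together, the two regimes replace the factor $2.25$ for $v\to0$ by the factor $1+o(1)$ as $\lambda\to\infty$, uniformly over all speeds.
4. We extend the leading-order formula to a fixed number of vehicles, a case left open in [1].

We do not obtain a closed form for $\kappa(v)$, and we do not revisit the low-rate policies of [1].

### C. Organization

Section II states the model and collects the tools. Section III proves the upper bound. Section IV analyzes the policy and proves the main result, Theorem IV.2. Section V lists open questions.

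## II. Problem Formulation and Preliminaries

### A. Mathematical Modeling and Problem Statement

The environment is the annulus $\mathcal E=\{(r,\theta):\rho\le r\le D\}$. From time $0$, targets are born on $r=D$ according to a Poisson process of rate $\lambda$, at independent uniform angles. They move radially inward at speed $v\in(0,1)$.

The vehicle moves anywhere in $\mathbb R^2$ at speed at most one. It captures a target by coinciding with it in $\mathcal E$. A target that reaches $r=\rho$ uncaptured escapes. If $n_{\rm capt}(t)$ and $n_{\rm esc}(t)$ count the two outcomes up to time $t$, the capture fraction of a policy $P$ is
$$\mathbb F_{\rm cap}(P)=\limsup_{t\to\infty}\mathbb E\left[\frac{n_{\rm capt}(t)}{n_{\rm capt}(t)+n_{\rm esc}(t)}\right].$$

*Causal policy:* The motion up to time $t$ depends only on arrivals up to time $t$. As in the algorithms of [1], the vehicle may keep a clock and a stored route.

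*Non-causal policy:* The motion may depend on all arrivals.

*Problem statement:* Let $\mathbb F^*_{\rm c}\le\mathbb F^*_{\rm nc}$ be the suprema of $\mathbb F_{\rm cap}$ over the two classes. We seek their asymptotic values and a causal policy that attains them.

The two governing parameters are
$$w=\sqrt{2\pi\lambda\rho/v},\qquad \Lambda=vw=\sqrt{2\pi v\lambda\rho}.$$
Here $w$ is the length of the perimeter in units of the typical spacing of nearby targets. Our lower bounds assume
$$D\ge(1+42\,w^{-1/5})\rho. \tag{1}$$
For fixed $\rho<D$ and large $\lambda$, this holds for all $v$ simultaneously.

Throughout, $C$ denotes an absolute constant that may change from line to line. In particular, it does not depend on $v$.

### B. Preliminary Results

Unless stated otherwise, $\Pi$ is a Poisson process of unit intensity in $\mathbb R^2$.

#### 1) Paths through static points

**Lemma II.1 (Few [17]).** Any $n$ points in a square of side $s$ lie on a path of length at most $s\sqrt{2n}+1.75s$.

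**Lemma II.2 (Aldous and Krikun [10, Theorem 1 and Lemma 3]).** Let $N_s=|\Pi\cap[0,s]^2|$. For $0<\delta\le1$, let $L(s,\delta)$ be the length of the shortest cycle through $\lceil\delta N_s\rceil$ of these points. Then $L(s,\delta)/s^2\to\delta c(\delta)$ in probability as $s\to\infty$. The function $c$ is continuous and nondecreasing, $c_0:=c(0+)>0$, and $c(1)$ is the constant $\beta_{\rm TSP}$ of [9].

Numerically, $\beta_{\rm TSP}\approx0.712$. Define $\phi$ on $(0,\beta_{\rm TSP}]$ as the inverse of $\delta\mapsto\delta c(\delta)$, and put $\phi=1$ on $[\beta_{\rm TSP},\infty]$. Then $\phi$ is continuous and positive, and $\phi(\ell)/\ell\to1/c_0$ as $\ell\to0$.

Let $f(s,L)$ be the expected maximum number of points of $\Pi\cap[0,s]^2$ on a path of length at most $L$. As $s\to\infty$,
$$f(s,L_s)/s^2\to\phi(\ell)\quad\text{whenever }L_s/s^2\to\ell>0. \tag{2}$$
Indeed, closing a path costs at most $\sqrt2s$. So, with probability tending to one, a fraction $\delta$ of the points can be visited if $\delta c(\delta)<\ell$ and cannot if $\delta c(\delta)>\ell$. The count is at most $N_s$, and $N_s/s^2\to1$ in $L^1$.

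#### 2) A maximal inequality

Call a family $\mathcal H$ of finite subsets of a bounded region *hereditary* if it is closed under taking subsets. For a unit Poisson process in that region, let $Z(\mathcal H)$ be the largest size of a set of its points that belongs to $\mathcal H$.

**Lemma II.3 (Maximum over hereditary families).** If $\mathcal H_1,\dots,\mathcal H_J$ are measurable hereditary families with $\mathbb EZ(\mathcal H_j)\le\mu$, then for $0<\epsilon\le1$,
$$\mathbb E\max_jZ(\mathcal H_j)\le(1+\epsilon)\mu+\epsilon^{-1}\ln J.$$

*Proof.* We use the following inequality of Boucheron, Lugosi and Massart [18, Theorem 6.12]. Let $Z\ge0$ be a function of finitely many independent variables, and let $Z_i$ be a function of all but the $i$th. If $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le Z$, then
$$\ln\mathbb Ee^{\epsilon Z}\le(e^\epsilon-1)\mathbb EZ. \tag{3}$$

Partition the region into small cells and keep only the points that are alone in their cell. Deleting one such point lowers $Z(\mathcal H)$ by at most one, and does so only if the point lies in a fixed maximizing set. Hence (3) holds for the retained points. Refining the partition gives (3) for $Z(\mathcal H)$ by dominated convergence.

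By Jensen's inequality, $\epsilon\,\mathbb E\max_jZ(\mathcal H_j)\le\ln J+(e^\epsilon-1)\mu$. Finally, $e^\epsilon-1\le\epsilon+\epsilon^2$. ∎

#### 3) Translating targets in the plane

Let $e_2=(0,1)$. Regard $\xi\in\Pi$ as the *label* of a target located at $\xi-vte_2$ at time $t$. A *trajectory* is a 1-Lipschitz map $z=(x,y)$ from a time interval to $\mathbb R^2$. We call $x$ its abscissa and $y$ its height. Its *trace* is the curve $z(t)+vte_2$, and it *meets* the labels on that curve.

**Definition II.1 (Capture constant).** Let $M(t)$ be the largest number of labels met by a trajectory on $[0,t]$ that starts at the origin and ends at height $0$. Set
$$\kappa(v)=\limsup_{t\to\infty}\mathbb EM(t)/t.$$

Corollary III.1 shows that this is a limit. Note that $M$ is nondecreasing, because the vehicle can wait.

**Lemma II.4 (Explicit bounds).** For $0<v<1$,
$$\max\{1,\sqrt{2v}\}\le\kappa(v)\le\frac{\sqrt{8\pi}}{\ln5}<3.12.$$

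*Proof.* The upper bound adapts Kingman's count of subsequences [19]. Let
$$g(\xi)=\min\{u\ge0:|\xi-vue_2|\le u\}.$$
Since $v<1$, the disks $|\xi-vue_2|\le u$ increase with $u$. So $\{g\le u\}$ has area $\pi u^2$.

If a trajectory from the origin meets $\xi_1,\dots,\xi_j$ in this order by time $t$, then $\sum_ig(\xi_i-\xi_{i-1})\le t$, where $\xi_0=0$. The expected number of ordered $j$-tuples of distinct labels with this property is
$$\int_{u_i\ge0,\ \sum u_i\le t}\ \prod_{i=1}^j2\pi u_i\,du_i=\frac{(2\pi t^2)^j}{(2j)!}.$$
An optimal trajectory supplies $\binom{M(t)}j$ such tuples. Therefore
$$\mathbb E\,5^{M(t)}=\sum_j4^j\,\mathbb E\binom{M(t)}j\le\cosh(\sqrt{8\pi}\,t),$$
and Jensen's inequality gives the upper bound.

For the lower bound, take unit vectors $p_1,p_2$ whose sum has zero second coordinate. Put $V_i=p_i+ve_2$ and consider the parallelogram
$$\{u_1V_1+u_2V_2:0\le u_1,u_2\le t/2\}.$$
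Any sequence of its points that increases in both $u_1$ and $u_2$ can be met by using each velocity $p_i$ for total time $t/2$. That trajectory ends at height $0$.

By the Logan–Shepp and Vershik–Kerov theorem (see [20]), the longest such sequence of Poisson points in a parallelogram of area $A$ has mean length $(2+o(1))\sqrt A$. Thus $\kappa(v)\ge|\det(V_1,V_2)|^{1/2}$. The choices $p_{1,2}=(\pm1,0)$ and $p_{1,2}=(1,\pm1)/\sqrt2$ give $\sqrt{2v}$ and $1$. ∎

*Remark.* Put $\gamma=1-v^2$, so that $g(\xi)=(\sqrt{\gamma\xi_1^2+\xi_2^2}-v\xi_2)/\gamma$. Apply the area-preserving map $\xi\mapsto(\gamma^{1/4}\xi_1,\gamma^{-1/4}\xi_2)$, a rescaling of the change of variables in [21]. The traces in Definition II.1 become paths of length at most $L=\gamma^{-1/4}t$ and vertical displacement $vL$. It follows from [13, Theorems 1.3 and 1.6] that $\kappa(v)=\gamma^{-1/4}\mathbf P(v)$, where $\mathbf P$ is the greedy path function of that paper. The existence of the limit for fixed $v$ is therefore known. We do not use this identity, since we need a rate that is uniform in $v$.

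Two optimal trajectories cannot simply be concatenated, because they may meet the same labels. We therefore assign each trajectory its own vertical strip.

**Definition II.2 (Crossing value).** For $a\ge0$ and $t\ge\sqrt{a^2+y^2}$, let $b(t,a,y)$ be the expected maximum number of labels in $(0,a)\times\mathbb R$ met by a trajectory from $(0,0)$ at time $0$ to $(a,y)$ at time $t$. For an integer $k\ge1$, put
$$\kappa_k=k^{-4}\max_{a\in\{0,\dots,k^4\}}b(k^4,a,0),$$
and let $a_k$ be a maximizer.

Adjacent open strips are disjoint and $\Pi$ is stationary, so
$$b(t+t',a+a',y+y')\ge b(t,a,y)+b(t',a',y'). \tag{4}$$
In particular $\mathbb EM(nk^4)\ge nk^4\kappa_k$, and hence
$$\kappa_k\le\liminf_{t\to\infty}\mathbb EM(t)/t\le\kappa(v)<3.12. \tag{5}$$

#### 4) Unrolling the annulus

For a radius $R>0$, put
$$w_R=w\sqrt{R/\rho},\qquad\Lambda_R=vw_R,\qquad\sigma=\frac{w_R}{2\pi R}.$$
The *$R$-chart* has coordinates $x=\sigma R\theta$ modulo $w_R$ and $y=\sigma(r-\rho)$, and its time is $\sigma$ times physical time. If $R=(1+\eta)\rho$, the circle $r=R$ has height
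$$\frac{\eta w}{2\pi\sqrt{1+\eta}}. \tag{6}$$

**Lemma II.5 (Properties of the chart).**

(a) Targets move downward at speed $v$. Their labels form a unit Poisson process on the part of the cylinder above height $\sigma(D-\rho)$.

(b) Chart speed is at most physical speed where $r\ge R$, and at least physical speed where $0<r\le R$.

(c) With $t$ denoting chart time, $\mathbb F_{\rm cap}(P)=\limsup_t\mathbb En_{\rm capt}(t)/(\Lambda_Rt)$.

*Proof.* The arrival rate in chart time is $\lambda/\sigma=\Lambda_R$. A target born at time $t_0$ has a label of height $\sigma(D-\rho)+vt_0$. The label intensity is thus $\Lambda_R/(vw_R)=1$, which proves (a).

For (b), the squared speeds are $\dot r^2+R^2\dot\theta^2$ and $\dot r^2+r^2\dot\theta^2$.

For (c), the sum $d(t)=n_{\rm capt}(t)+n_{\rm esc}(t)$ lies between the numbers of arrivals by times $t-\sigma(D-\rho)/v$ and $t$. So $d(t)/(\Lambda_Rt)\to1$ in $L^1$. With $0/0=0$, we also have
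$$\left|\frac{n_{\rm capt}}d-\frac{n_{\rm capt}}{\Lambda_Rt}\right|\le\left|1-\frac d{\Lambda_Rt}\right|.\qquad∎$$

In upper bounds we add independent labels below height $\sigma(D-\rho)$, so that the process fills the cylinder.

## III. A Policy-Independent Upper Bound

We first show that no long motion does much better than repeated crossings of duration $k^4$. Horizontal jumps are allowed, to account for shortcuts through the protected disk.

Fix an integer $k\ge7$ and a number $Y\ge0$, and let $T=k^3$. A *relay* of $n$ blocks is a sequence of trajectories $z_j$ on $[jT,(j+1)T]$, $0\le j<n$, with these properties:

- Their heights join continuously, and the heights at times $0$ and $nT$ lie in $[-Y,Y]$.
- The initial abscissa of $z_j$ is within $T^2$ of that of $z_{j-1}$, or of $0$ if $j=0$.

**Lemma III.1 (Capture rate of relays).** Let $\Pi$ be a unit Poisson process on the plane, or the periodic lift of one on a cylinder of circumference at least $T+2$. In the second case, count labels modulo the period. If $N_n$ is the largest number of labels met by a relay of $n$ blocks, then
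$$\limsup_{n\to\infty}\frac{\mathbb EN_n}{nT}\le\kappa_k+\frac{C\ln k}k.$$

*Proof.* Terms written $O(1)$ may depend on $k$ and $Y$ but not on $n$.

*Step 1: Dividing a block.* Consider a block with final time $t_e$. Let $t_0$ be a time at which its abscissa $x$ is maximal. Suppose that $t_i$ has been chosen so that $x(t_i)$ is an extreme value of $x$ on $[t_i,t_e]$.

- If $\max x-\min x\le k^2$ on $[t_i,t_e]$, call this interval *narrow* and stop.
- Otherwise let $t_{i+1}\in[t_i,t_e]$ attain the opposite extreme, call $[t_i,t_{i+1}]$ *wide*, and continue.

Do the same backward from $t_0$.

On a wide interval, the minimum and maximum of $x$ are attained at the two ends and differ by more than $k^2$. Such an interval lasts longer than $k^2$. The block is therefore divided into at most $k$ wide intervals and two narrow ones.

*Step 2: Rounding.* Let $[s,s']$ be one of these intervals, and let $[x_-,x_+]$ be the range of $x$ on it. All labels met during $[s,s']$ lie strictly between the lines
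$$x=\lceil x_-\rceil-1\quad\text{and}\quad x=\lfloor x_+\rfloor+1,$$
which are at most $T+2$ apart.

Put $d=2$ if the interval is wide and $d=k^2+2$ if it is narrow. The piece starts within distance $d-1$ of one line and ends within distance $d-1$ of the other. It can thus be extended to a trajectory that

- starts on the first line at height $\lfloor y(s)\rfloor$ and time $\lfloor s\rfloor-d$, and
- ends on the second line at height $\lfloor y(s')\rfloor$ and time $\lceil s'\rceil+d$.

Call the six integers specifying these two space-time endpoints a *crossing*. The durations of the crossings of one block total at most
$$T+6k+2(2k^2+6)\le(1+6/k)T\le2T. \tag{7}$$

The *skeleton* of a relay is the list of all its crossings. For a skeleton $S$, consider the sets obtained by choosing one trajectory for each crossing and finitely many points on its trace inside its open strip. These sets form a hereditary family $\mathcal H_S$ in a bounded region, after projection in the cylinder case. The set of labels met by a relay belongs to the family of its skeleton, so
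$$N_n\le\max_SZ(\mathcal H_S).$$
The maximum is over the deterministic set of all possible skeletons.

*Step 3: The mean for a fixed skeleton.* Let the crossings of $S$ have durations $\tau_i$, widths $\alpha_i$ and height increments $y_i$. In each strip, $\Pi$ is a unit Poisson process. By stationarity and horizontal reflection,
$$\mathbb EZ(\mathcal H_S)\le\sum_ib(\tau_i,\alpha_i,y_i). \tag{8}$$
This uses only linearity of expectation, so overlaps between crossings are harmless.

The increments telescope to an integer of absolute value at most $2Y+1$. Add at most $2Y+1$ triples $(1,0,\pm1)$, each of value zero, to make the total zero. By (7), every triple has $|y_i|\le\tau_i\le2T$.

Reorder the triples by taking a nonpositive increment whenever the running sum is nonnegative, and a positive one otherwise. This is always possible because the total is zero. All running sums then lie in $[-2T,2T]$.

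Cut the reordered list greedily into consecutive groups of duration at most $(k-4)T$. Every group but the last has duration greater than $(k-6)T$. Each group changes the height by at most $4T$. Appending one triple of width zero brings its duration to $kT=k^4$ and its height change to zero. By (4), each group contributes at most $k^4\kappa_k$ to (8).

By (7), there are at most $n(1+6/k)/(k-6)+O(1)$ groups. Hence, uniformly in $S$,
$$\mathbb EZ(\mathcal H_S)\le(1+C/k)\kappa_k\,nT+O(1). \tag{9}$$

*Step 4: The maximum over skeletons.* Round the starting point of each block down to $\mathbb Z^2$. The first rounded point has $O(1)$ possible values. Each later one has at most $CT^3$ values given its predecessor. Given its rounded starting point, a block has at most $k+2$ crossings, and each of their coordinates has at most $CT$ values. So the number $J$ of skeletons satisfies
$$\ln J\le Cnk\ln k+O(1).$$
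Lemma II.3 with $\epsilon=1/k$, together with (9), gives
$$\mathbb EN_n\le(1+C/k)\kappa_k\,nT+Cnk^2\ln k+O(1).$$
Divide by $nT=nk^3$ and use (5). ∎

**Corollary III.1 (Uniform rate).** The ratio $\mathbb EM(t)/t$ converges to $\kappa(v)$. For all $k\ge7$ and $0<v<1$,
$$0\le\kappa(v)-\kappa_k\le C\ln k/k.$$

*Proof.* A trajectory counted by $M(nT)$ is a relay with $Y=0$. Since $M$ is nondecreasing, Lemma III.1 gives $\kappa(v)\le\kappa_k+C\ln k/k$. Combine this with (5), and let $k\to\infty$ to obtain convergence. ∎

The next lemma transfers an arbitrary policy to the cylinder.

**Lemma III.2 (Unrolling a policy).** Let $0<T\le w/(4\pi)$, and use the chart with $R=(1-2\pi T/w)\rho$. For any motion of the vehicle there are trajectories $z_j$ on $[jT,(j+1)T]$, $j\ge0$, such that:

- each starts at an abscissa in $[0,w_R)$;
- their heights join continuously and stay in $[-Y,Y]$, where $Y=\sigma D$;
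- $z_j$ meets a lift of the label of every target captured during its time interval.

*Proof.* Project the motion onto the disk $r\le D$. This preserves the speed bound and the capture locations. The height $y=\sigma(r-\rho)$ is then 1-Lipschitz and bounded by $Y$ in absolute value.

In a block containing a capture, $y\ge0$ at some time, so $y\ge-T$ throughout. By (6), $r\ge R$ throughout that block. By Lemma II.5(b), a continuous lift of the chart position is a trajectory, and we choose the lift that starts in $[0,w_R)$. In a block without captures, take $z_j(t)=(0,y(t))$. ∎

**Theorem III.1 (Upper bound on capture fraction).** Let $0<v<1$ and $D>\rho$.

(a) If $w$ exceeds an absolute constant, then
$$\mathbb F^*_{\rm nc}\le\frac{\kappa(v)+Cw^{-1/4}\ln w}{\Lambda}.$$

(b) Along any sequence of instances with $w\to\infty$ and $\Lambda\to\Lambda_*\in[0,\infty)$,
$$\limsup\mathbb F^*_{\rm nc}\le\phi(1/\Lambda_*).$$

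*Proof.* Since $n_{\rm capt}$ is nondecreasing, the limit superior in Lemma II.5(c) may be taken along multiples of any fixed $T$.

(a) Apply Lemma III.2 with $k=\lfloor w^{1/4}\rfloor$ and $T=k^3\le w/k$. For large $w$ we have $T+2\le w_R\le T^2$, so the trajectories form a relay. Lemma III.1 and (5) give
$$\Lambda_R\,\mathbb F_{\rm cap}(P)\le\kappa(v)+C\ln k/k.$$
The claim follows from $\Lambda_R\ge\Lambda\sqrt{1-2\pi/k}$.

(b) We may assume $\Lambda_*>0$. Fix an instance with $w$ large and apply Lemma III.2 with $T=\sqrt w$. The labels captured by time $nT$ lie on $n$ traces. Each trace has length at most $(1+v)T$, horizontal extent at most $T$ and vertical extent at most $2T$.

Cut the cylinder into squares of side $w_R$, using a uniformly random offset independent of the arrivals and the motion. Discard every trace that touches a cut. A given trace is discarded with probability at most $3T/w_R$. The surviving traces thus contain at least $(1-3T/w_R)\mathbb En_{\rm capt}(nT)$ distinct labels on average.

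All traces lie at heights in $[-Y,Y+vnT]$, a range covered by
$$q=\lceil(vnT+2Y)/w_R\rceil+1$$
squares. Rearrange these squares inside one square of side $s=\lceil\sqrt q\rceil w_R$, and fill the unused places with independent Poisson points. Given the offset, the result is a unit Poisson process. Also $s^2\sim\Lambda_RnT$ as $n\to\infty$.

We now join the surviving traces. Their at most $2n$ endpoints, counted with multiplicity, lie on a path of length at most $2s\sqrt n+1.75s$ by Lemma II.1. Form a multigraph from the traces, this path, and a second copy of its first, third, fifth, … edges. It is connected, and only the two ends of the path have odd degree. An Euler trail therefore covers all surviving traces, with length at most
$$L_n=n(1+v)T+4s\sqrt n+3.5s.$$

Consequently $(1-3T/w_R)\mathbb En_{\rm capt}(nT)\le f(s,L_n)$. Letting $n\to\infty$ and using (2), we obtain
$$\left(1-\frac{3T}{w_R}\right)\mathbb F_{\rm cap}(P)\le\phi\left(\frac{1+v}{\Lambda_R}+\frac4{\sqrt{\Lambda_RT}}\right). \tag{10}$$
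Along the sequence, $v=\Lambda/w\to0$, $T\to\infty$, $T/w_R\to0$ and $\Lambda_R\to\Lambda_*$. Continuity of $\phi$ finishes the proof. ∎

*Remark.* The argument for the bound $2(1+v)/\Lambda$ in [1] estimates the time to the nearest target from a position treated as independent of the targets. A vehicle that abandons most targets can steer toward dense patches, so we have not relied on that bound. Our explicit number $3.12$ is below $2(1+v)$ only for $v>0.56$. However, the next section shows that $\kappa(v)$ is the best possible constant for every $v$.

## IV. High Arrival Rate of Targets

The *Window Sweep* (WS) policy circles just outside the perimeter and solves a small routing problem exactly in each of a sequence of windows. Its parameters are a duration $\tau>0$, a width $a\ge0$ and a height $H>0$. It operates in the chart with
$$R=(1+\eta)\rho,\qquad\eta=14H/w.$$
The parameters are *admissible* if
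$$a\le\tau,\qquad v\tau\le H/2,\qquad\eta\le1,\qquad R\le D,\qquad a(H+v\tau)\le\Lambda\tau. \tag{11}$$
The last condition ensures that the vehicle finds fresh targets on each lap.

**Algorithm 1: Window Sweep policy**

1. At chart time $j\tau$, the vehicle is at $(ja,H)$.
2. List the targets whose current positions, computed from their arrival data, lie in $W_j=(ja,(j+1)a)\times[H/2,3H/2]$.
3. Choose a trajectory that meets as many listed targets as possible and reaches $((j+1)a,H)$ at time $(j+1)\tau$.
4. Follow it, moving along straight chart segments between successive meeting points and endpoints.
5. Increase $j$ by one and repeat.

The vehicle joins this schedule at some sufficiently late iteration. Let $u(\tau,a,H)$ be the expected optimum in step 3 when the window contains a unit Poisson process.

**Lemma IV.1 (Capture fraction of a sweep).** For admissible parameters, WS is a feasible causal policy, and
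$$\mathbb F_{\rm cap}({\rm WS})\ge\frac{u(\tau,a,H)}{\tau\Lambda\sqrt{1+\eta}}.$$

*Proof.* During an iteration, the listed targets stay at heights in $[H/2-v\tau,3H/2]\subset[0,3H/2]$. The vehicle therefore stays in this range too. By (6), the circle $r=R$ has height at least $14H/(2\pi\sqrt2)>3H/2$. So all motion takes place in $\rho\le r\le R\le D$. Lemma II.5(b) gives the speed bound, and all meetings occur in $\mathcal E$. The listed targets have already arrived, so the policy is causal.

Iteration $j$ uses the labels in $W_j+vj\tau e_2$. We may assume $a>0$. Conditions (11) imply $a\le w/3$, so each window embeds in the cylinder.

If the horizontal ranges of windows $j<j'$ overlap modulo $w_R$, then $(j'-j)a>w_R-a$. The vertical offset between their label regions is then
$$v\tau(j'-j)>\Lambda_R\tau/a-v\tau\ge H.$$
Hence the label regions are pairwise disjoint.

All but finitely many of these regions lie above height $\sigma(D-\rho)$. Each of them contributes at least $u(\tau,a,H)$ captured targets on average by the end of its iteration. Lemma II.5(c) completes the proof. ∎

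Write $\mathbb F^*_{\rm WS}$ for the supremum of $\mathbb F_{\rm cap}({\rm WS})$ over admissible parameters.

**Theorem IV.1 (WS capture fraction).** Let $0<v<1$ and assume (1).

(a) If $k\ge42$ is an integer with $k^5\le\Lambda$, then $(\tau,a,H)=(k^4,a_k,3k^4)$ is admissible and gives
$$\mathbb F_{\rm cap}({\rm WS})\ge\frac{\kappa(v)-C\ln k/k}{\Lambda}.$$

(b) Along any sequence of instances with $w\to\infty$ and $\Lambda\to\Lambda_*\in[0,\infty)$,
$$\liminf\mathbb F^*_{\rm WS}\ge\phi(1/\Lambda_*).$$

*Proof.* (a) Since $k^5\le\Lambda\le w$,
$$\eta=42k^4/w\le42w^{-1/5}\le42/k\le1,$$
so (1) gives $R\le D$. Also $a\le\tau$, $v\tau\le H/2$ and $a(H+v\tau)\le4k^4\tau\le\Lambda\tau$. The parameters are thus admissible.

A trajectory of duration $\tau$ from $(0,H)$ to $(a,H)$ has its trace at heights in $[H-\tau/2,H+3\tau/2]\subset[H/2,3H/2]$. The height restriction of the window therefore excludes nothing, and $u=b(k^4,a_k,0)=\tau\kappa_k$. Now apply Lemma IV.1, Corollary III.1 and $\eta\le42/k$.

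(b) Fix $0<\ell<1/\Lambda_*$, and then fix $s$ with $\ell+3/s<1/\Lambda_*$. Take
$$a=H=s,\qquad\tau=\frac{s^2}{\Lambda-vs}.$$
The last condition in (11) holds with equality. Along the sequence, $v\to0$, $v\tau=s^2/(w-s)\to0$ and $\eta=14s/w=o(w^{-1/5})$. Eventually also
$$(1-v)\tau\ge(1-v)s^2/\Lambda\ge\ell s^2+3s.$$
The parameters are therefore eventually admissible.

The trace in iteration $0$ must run from $(0,H)$ to $(s,H+v\tau)$. Both points lie in the closure of the square $W_0$. Any path of length at most $\ell s^2$ between labels of $W_0$ can be joined to them at extra length at most $2\sqrt2s<3s$.

Follow the resulting curve at constant speed for time $\tau$. The trace then moves at speed at most $1-v$, so the vehicle moves at speed at most one. Hence $u\ge f(s,\ell s^2)$.

Since $\tau\Lambda\to s^2$, Lemma IV.1 gives $\liminf\mathbb F^*_{\rm WS}\ge f(s,\ell s^2)/s^2$. Let $s\to\infty$ using (2), and then let $\ell\uparrow1/\Lambda_*$. ∎

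*Remark (Computation).* The width $a_k$ depends only on $k$ and $v$ and is chosen offline. A visiting order is feasible exactly when the sum of $g$ over the steps of its trace is at most $\tau$. Step 3 can thus be solved for $N$ listed targets in $O(N^22^N)$ operations by dynamic programming over subsets. In part (a), $N$ is Poisson with mean at most $3k^8$. For any fixed accuracy, the expected cost of step 3 is therefore bounded independently of $\lambda$.

The upper and lower bounds now combine into our main result.

**Theorem IV.2 (Optimal capture fraction).** Let $0<v<1$, assume (1), and let $\mathbb F$ be any of $\mathbb F^*_{\rm WS}$, $\mathbb F^*_{\rm c}$ and $\mathbb F^*_{\rm nc}$.

(a) If $\Lambda$ exceeds an absolute constant, then
$$|\Lambda\mathbb F-\kappa(v)|\le C\Lambda^{-1/5}\ln\Lambda.$$

(b) If $w\to\infty$ and $\Lambda\to\Lambda_*\in[0,\infty)$, then $\mathbb F\to\phi(1/\Lambda_*)$.

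(c) We have $\kappa(0+)=1/c_0\ge1/\beta_{\rm TSP}$. As $w\to\infty$, uniformly over all instances satisfying (1),
$$\mathbb F=(1+o(1))\,c_0\,\kappa(v)\,\phi(1/\Lambda). \tag{12}$$

*Proof.* We have $\mathbb F^*_{\rm WS}\le\mathbb F^*_{\rm c}\le\mathbb F^*_{\rm nc}$. Part (a) follows from Theorem III.1(a), the inequality $w\ge\Lambda$, and Theorem IV.1(a) with $k=\lfloor\Lambda^{1/5}\rfloor$. Part (b) follows from part (b) of those two theorems.

For (c), fix a large $\Lambda$, take $D=2\rho$ and let $v\to0$. Both (a) and (b) apply, so
$$\limsup_{v\to0}|\kappa(v)-\Lambda\phi(1/\Lambda)|\le C\Lambda^{-1/5}\ln\Lambda.$$
Letting $\Lambda\to\infty$ gives $\kappa(0+)=1/c_0$. Also $c_0\le c(1)=\beta_{\rm TSP}$.

It suffices to check (12) along sequences with $w\to\infty$ on which $\Lambda$ converges in $[0,\infty]$.

- If $\Lambda\to\infty$, then $c_0\Lambda\phi(1/\Lambda)\to1$, and (12) follows from (a) and $\kappa\ge1$.
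- Otherwise $v\to0$, so $c_0\kappa(v)\to1$, and (12) follows from (b) and $\phi>0$. ∎

**Corollary IV.1 (Asymptotic optimality at all speeds).** For fixed $\rho<D$,
$$\lim_{\lambda\to\infty}\ \inf_{0<v<1}\frac{\mathbb F^*_{\rm WS}}{\mathbb F^*_{\rm nc}}=1.$$

*Proof.* For every $v$ we have $w\ge\sqrt{2\pi\lambda\rho}$. So (1) eventually holds, and (12) applies uniformly. ∎

**Corollary IV.2 (Threshold for full capture).** Fix $\rho<D$. Let $v\to0$ and $v\lambda\rho\to\nu<\infty$. The optimal capture fraction, causal or not, tends to one if and only if
$$\nu\le\frac1{2\pi\beta_{\rm TSP}^2}\approx0.314.$$

*Proof.* If $\nu>0$, then $w\to\infty$. Apply Theorem IV.2(b), noting that $\phi(\ell)=1$ exactly when $\ell\ge\beta_{\rm TSP}$.

If $\nu=0$, let the vehicle simulate independent extra arrivals that raise $v\lambda\rho$ to $1/(2\pi\beta_{\rm TSP}^2)$, and run WS on the combined stream. Given that stream, each target is real independently with the same probability. By Lemma II.5(c), the capture fraction of the real targets equals that of the combined stream, which tends to one. (In this case the causal policy uses independent randomness.) ∎

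**Corollary IV.3 (Several vehicles).** Fix $m\ge1$, and let $0<v<1$. As $w\to\infty$, uniformly under (1), the optimal capture fraction of $m$ unit-speed vehicles, causal or not, is
$$(1+o(1))\,c_0\,\kappa(v)\,\phi(m/\Lambda).$$

*Proof.* As in Theorem IV.2(c), it suffices to obtain $(1+o(1))m\kappa(v)/\Lambda$ when $\Lambda\to\infty$, and the limit $\phi(m/\Lambda_*)$ when $\Lambda\to\Lambda_*<\infty$.

For the first upper bound, apply Theorem III.1(a) to each vehicle and add. For the second, repeat the proof of (10) with $mn$ traces. The argument of $\phi$ becomes
$$\frac{m(1+v)}{\Lambda_R}+4\sqrt{\frac m{\Lambda_RT}}.$$

For the lower bounds, run $m$ sweeps shifted horizontally by multiples of $w_R/m$. Two distinct windows with iteration numbers $j,j'$ overlap horizontally only if $|j-j'|a>w_R/m-a$. All label regions are thus disjoint provided that
$$ma(H+v\tau)\le\Lambda\tau,$$
and the bound of Lemma IV.1 is then multiplied by $m$.

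This condition holds in Theorem IV.1(a) once $k\ge4m$. In the proof of Theorem IV.1(b), take $\tau=ms^2/(\Lambda-mvs)$ and $\ell+3/s<m/\Lambda_*$. Then eventually $u\ge f(s,\ell s^2)$, while $\tau\Lambda\to ms^2$, and the same limits give $\phi(m/\Lambda_*)$. ∎

## V. Conclusions and Future Work

For fixed radii and high arrival rates, the optimal capture fraction of the RIT problem is given by (12) at every target speed below that of the vehicle. A causal sweep of a thin band around the perimeter attains it to leading order. Neither knowledge of future arrivals nor a larger outer radius changes the leading term.

Several questions remain. The numerical bounds on $\kappa(v)$ are far apart. The error exponent $1/5$ is unlikely to be sharp, and we have not evaluated the absolute constants or simulated the policy at moderate rates. It would also be useful to treat maneuvering targets and fleets whose size grows with $\lambda$.
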